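# Tight Iteration Bounds for Simple Solvers of Large Quadratic Programming Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franc and Hlaváč proposed a solver which minimizes a strictly convex quadratic function over a simplex by changing two of the $m$ variables at a time. Their bound on the number of iterations needed for precision $\varepsilon$ is of order $mD^2/\varepsilon^2$ times the initial error, where $D$ is the diameter of the task. We determine the exact worst-case order. For every $m\ge3$, and for starting vectors with at most $s\le m$ non-zero entries, it is $\Theta\big(D^2/\varepsilon+s\log(2+D^2/\varepsilon)\big)$. In particular, the error after $t$ iterations from a vertex is at most $104D^2/t$, whatever the number of variables. The general upper bound also covers their nearest point solver and smooth convex objectives.

## 1 Introduction

Training a kernel classifier or a density estimator often means minimizing a convex quadratic function $Q$ over one or two simplices. These quadratic programming (QP) tasks are called the generalized minimal norm problem (MNP) and the generalized nearest point problem (NPP). The number $m$ of variables is typically very large, so its effect on the number of iterations matters.

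The method of Mitchell, Demyanov and Malozemov (MDM) [13] moves weight from one variable to another and selects both by the gradient. Franc and Hlaváč [3] select the variable which loses weight by the exact improvement instead. An iteration for the MNP still takes $O(m)$ operations and two columns of the Hessian. Their Theorem 1 guarantees an $\varepsilon$-optimal solution after

$$\frac{2D^2(m-1)}{\varepsilon^2}\big(Q(\alpha^{(0)})-Q(\alpha^*)\big)$$

iterations. Their Theorem 2 is the analogue for the NPP.

Better rates are known for related two-variable methods. Hush and Scovel [9], List and Simon [11] and Beck [1] obtained bounds of order $1/\varepsilon$ with factors that grow with $m$. López and Dorronsoro [12] proved linear convergence of the MDM method. Lacoste-Julien and Jaggi [10] analyzed it as the pairwise Frank–Wolfe method. Their bound has a factor of order $m!$ caused by *swap steps*, which move the whole weight of a variable to an unused one. A factorial count also appears in the recent work [6]. Ramesh et al. [14] give, under bound constraints, an $m$-dependent linear rate for a greedy pair, and remove $m$ by letting more than two variables change.

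Bounds free of $m$ have been obtained with other kinds of steps. Gilbert's method [7] rescales all variables and needs $O(D^2/\varepsilon)$ iterations. For large $m$, no method which starts at a vertex and adds one non-zero entry per iteration can do better [2]. Tsuji et al. [15] and Gupta [8] avoid counting swap steps by mixing in such rescaling steps. Garber and Meshi [5] and Garber [4] keep pairwise steps, but on the simplex their rates rest on a vertex start and dyadic step sizes.

We show that the solver of [3] needs no modification. Let $K=D^2/\varepsilon$, and let the starting vector have at most $s$ non-zero entries.

- Both solvers of [3] satisfy their computable stopping condition within $O(K+s\log(2+K))$ iterations (Theorem 1). Neither $m$ nor the initial error enters the bound.
- Started at a vertex, the MNP solver has error at most $104D^2/t$ after $t$ iterations (Theorem 2).
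- For the MNP, the order in Theorem 1 is attained for all $m\ge3$, $1\le s\le m$ and $K>0$, however ties are broken (Theorem 3). For the arbitrary start considered in [3], the exact order is therefore $K+m\log(2+K)$.

To our knowledge, this is the first $O(D^2/\varepsilon)$ bound free of $m$ for a method on the simplex whose every step is an exact minimization over two variables. The main new tool is Lemma 2. It bounds the growth of the number of non-zero entries by comparing an iterate with a later iterate rather than with the optimum.

Section 2 defines the tasks. Section 3 recalls the algorithm and proves the upper bounds. Section 4 constructs the hard tasks, and Section 5 concludes.

## 2 Generalized Minimal Norm and Nearest Point Problems

Partition $\{1,\dots,m\}$ into non-empty blocks $\mathcal I_1,\dots,\mathcal I_p$, with $p<m$. For a symmetric positive definite matrix $H$ and a vector $c$, we seek a minimizer $\alpha^*$ of

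$$Q(\alpha)=\tfrac12\langle\alpha,H\alpha\rangle+\langle c,\alpha\rangle\quad\text{over}\quad \mathcal A=\Big\{\alpha\ge0:\ \sum_{i\in\mathcal I_k}\alpha_i=1,\ k=1,\dots,p\Big\}.$$

The generalized MNP is the case $p=1$ and the generalized NPP is the case $p=2$. Put

$$d_{ij}^2=H_{ii}-2H_{ij}+H_{jj},\qquad d=\max\{d_{ij}: i,j\text{ in the same block}\},\qquad D=pd .$$

For $p=1$, $D$ is the diameter of $\mathcal A$ in the norm given by $H$, as in [3]. For $p=2$, it lies between that diameter and twice that diameter.

Let $e_i$ denote the unit vectors. For $\alpha,\beta\in\mathcal A$, the difference $\alpha-\beta$ is a non-negative combination of differences of unit vectors from a common block, with coefficients summing to $\frac12\|\alpha-\beta\|_1\le p$. By the triangle and Cauchy–Schwarz inequalities, for $i,j$ in the same block,

$$\big|\langle e_i-e_j,\nabla Q(\alpha)-\nabla Q(\beta)\rangle\big|\le \tfrac12 d^2\|\alpha-\beta\|_1 .\tag{1}$$

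The proofs in Section 3 use only that $Q$ is convex, differentiable and satisfies (1). They therefore apply also to $Q(\alpha)=f(\sum_i\alpha_ix_i)+\langle c,\alpha\rangle$ with $f$ convex and $\nabla f$ Lipschitz with constant $\Lambda$, taking $d^2=\Lambda\max\|x_i-x_j\|^2$.

## 3 Algorithm and Upper Bounds

### 3.1 The Sequential Algorithm

The following algorithm is Algorithm 2 of [3] for $p=1$. For $p=2$ it is Algorithm 3 of [3], where formula (24) is read as a maximization, as the text there intends.

**Algorithm 1: The solver of Franc and Hlaváč**

1. Choose $\alpha^{(0)}\in\mathcal A$.
2. For $t=0,1,\dots$, with $\alpha=\alpha^{(t)}$:

   (a) In each block choose $u_k\in\operatorname{argmin}_{i\in\mathcal I_k}\nabla_iQ(\alpha)$.

   (b) Choose $k$, $v\in\mathcal I_k$ and $\lambda\in[0,\alpha_v]$ which minimize $Q(\alpha+\lambda(e_{u_k}-e_v))$, and let $\alpha^{(t+1)}$ be the resulting vector.

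We call $u=u_k$ the *receiver* and $v$ the *donor*. Ties are broken arbitrarily. The improvement and the error are

$$\Delta_t=Q(\alpha^{(t)})-Q(\alpha^{(t+1)}),\qquad h_t=Q(\alpha^{(t)})-Q(\alpha^*).$$

In this section $s$ is the number of non-zero entries of $\alpha^{(0)}$.

### 3.2 Stopping Conditions

For $i\in\mathcal I_k$ define

$$g_i(\alpha)=\nabla_iQ(\alpha)-\min_{j\in\mathcal I_k}\nabla_jQ(\alpha)\ge0,\qquad G(\alpha)=\sum_i\alpha_ig_i(\alpha).$$

All feasible vectors have the same block sums, so convexity gives

$$Q(\alpha)-Q(\beta)\le\langle g(\alpha),\alpha-\beta\rangle\le\sum_{i:\ \beta_i<\alpha_i}\alpha_ig_i(\alpha)\qquad(\alpha,\beta\in\mathcal A).\tag{2}$$

In particular $h_t\le G(\alpha^{(t)})$. The gap $G$ equals the quantity $Q-Q_{LB}$ used for stopping in [3]. Theorem 1 concerns the computable condition $G(\alpha^{(t)})\le\varepsilon$. The lower bound holds even for the weaker condition $h_t\le\varepsilon$. In the analysis we let the algorithm run indefinitely.

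### 3.3 Improvement on a Line Segment

By (1), the derivative of $\lambda\mapsto Q(\alpha+\lambda(e_{u_k}-e_i))$, $i\in\mathcal I_k$, is Lipschitz with constant $d^2$. Its value at zero is $-g_i(\alpha)$. Since the algorithm takes the best donor,

$$\lambda\, g_i(\alpha^{(t)})\le\Delta_t+\tfrac12\lambda^2d^2\qquad\text{for all } i\text{ and }0\le\lambda\le\alpha_i^{(t)}.\tag{3}$$

If $\Delta_t>0$ and the donor $v$ is not emptied, then the derivative vanishes at the chosen $\lambda$. Hence

$$\Delta_t\le\tfrac12\lambda^2d^2\le\tfrac12\big(\alpha^{(t)}_vd\big)^2 .\tag{4}$$

We follow the run by the size of its improvements. For $x>0$ let

$$\delta(x)=\frac{D^2}{2x^2},\qquad T(x)=\min\{t:\Delta_t\le\delta(x)\}.$$

Let $S(x)$ be the number of non-zero entries of $\alpha^{(T(x))}$, and put $U(x)=S(x)+2x$. The time $T(x)$ is finite because $Q$ is bounded on $\mathcal A$, and it is non-decreasing in $x$. For all small $x$ we have $T(x)=0$ and $S(x)=s$.

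The first lemma bounds the gap by the best improvement, in the spirit of the rate certifying pairs of [9, 11].

**Lemma 1.** *Let $0<x\le y$ and $\alpha=\alpha^{(T(x))}$. Call an index light if $0<\alpha_i\le p/y$. If a set $J$ of indices contains at most $\ell$ light ones, then*

$$\sum_{i\in J}\alpha_ig_i(\alpha)\le\delta(x)\Big(\ell+y+\frac{x^2}{y}\Big).$$

*In particular,*

$$h_{T(x)}\le G(\alpha^{(T(x))})\le\delta(x)U(x).\tag{5}$$

*Proof.* Put $\theta=p/y$. For a light index, (3) with $\lambda=\alpha_i$ gives $\alpha_ig_i\le\delta(x)+\alpha_i\theta d^2/2$. For $\alpha_i>\theta$, (3) with $\lambda=\theta$ gives $\alpha_ig_i\le\alpha_i\delta(x)/\theta+\alpha_i\theta d^2/2$. The total weight is $p$, so the sum over $J$ is at most $\delta(x)\ell+\delta(x)y+D^2/(2y)$. This is the claimed bound. For (5) take $y=x$ and all indices. ∎

### 3.4 Number of Non-zero Entries

Inequality (5) is useful only if $S(x)$ is small. The next lemma shows that few new non-zero entries appear while the improvements stay close to their current size.

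**Lemma 2.** *For $0<x<y$,*

$$S(y)-S(x)\le\Big(1-\frac{x^2}{y^2}\Big)\big(T(y)-T(x)\big)+y+\frac{x^2}{y}.$$

*Proof.* Let $\alpha=\alpha^{(T(x))}$, $\beta=\alpha^{(T(y))}$ and $n=T(y)-T(x)$. Each of the $n$ iterations between these vectors improves $Q$ by more than $\delta(y)=\frac12(pd/y)^2$.

Consider two kinds of *events* in an iteration: the donor is emptied, or the receiver already has positive weight. An iteration changes the number of non-zero entries by one minus its number of events. The total number of events is therefore

$$\ell=n-\big(S(y)-S(x)\big).$$

Let $i$ be a light index of $\alpha$ with $\beta_i<\alpha_i$. Consider the first of the $n$ iterations which changes it. Its weight at that moment is still $\alpha_i\in(0,p/y]$. If it is the receiver, an event of the second kind occurs. If it is the donor, then by (4) it is emptied. Different indices give different events, so there are at most $\ell$ such indices.

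By (2) and Lemma 1,

$$n\,\delta(y)\le Q(\alpha)-Q(\beta)\le\delta(x)\Big(n-S(y)+S(x)+y+\frac{x^2}{y}\Big).$$

Divide by $\delta(x)$ and rearrange. ∎

**Lemma 3.** *For all $x>0$,*

$$T(2x)-T(x)\le4U(x)\qquad\text{and}\qquad U(x)\le2s+300x .$$

*Proof.* Every iteration before $T(2x)$ improves $Q$ by more than $\delta(x)/4$. The first inequality thus follows from (5).

For an integer $r\ge1$, apply Lemma 2 to consecutive terms of $2^{j/r}x$, $j=0,\dots,r$, and add the results. Since $1-4^{-1/r}\le3/(2r)$,

$$S(2x)-S(x)\le\frac{3}{2r}\big(T(2x)-T(x)\big)+4rx\le\frac{6U(x)}r+4rx .$$

The choice $r=\lceil\sqrt{U(x)/x}\,\rceil$ yields

$$U(2x)\le U(x)+10\sqrt{xU(x)}+6x\le\big(\sqrt{U(x)}+5\sqrt x\big)^2 .$$

Apply this at $x/2,x/4,\dots$ and use $U(2^{-j}x)\to s$. We obtain

$$\sqrt{U(x)}\le\sqrt s+\frac{5\sqrt x}{\sqrt2-1}\le\sqrt s+\sqrt{150x},$$

which implies the second inequality. ∎

### 3.5 Number of Iterations

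The initial error can be arbitrarily large compared with $D^2$, because $D$ does not depend on $c$. This costs at most $s$ iterations.

**Lemma 4.** *For all $x>0$, $T(x)\le s+4x^2$.*

*Proof.* Put $a_i=g_i(\alpha^{(0)})$ and $B=pd^2$. By (1), for $i,j$ in the same block, $\nabla_iQ-\nabla_jQ$ differs from $a_i-a_j$ by at most $B$ everywhere on $\mathcal A$. Comparing a receiver $u$ with an index $j$ of its block for which $a_j=0$ shows that $a_u\le B$.

Call $i$ *distant* if $a_i>2B$. A distant index is never a receiver. If the donor $v$ is distant, then on the whole line segment

$$\nabla_vQ-\nabla_uQ\ge a_v-2B>0,\tag{6}$$

so $v$ is emptied. Hence at most $s$ iterations with positive improvement have a distant donor.

Consider the convex function

$$P(\alpha)=Q(\alpha)-\sum_i\max(a_i-2B,0)\,\alpha_i .$$

By (6), an iteration with a distant donor does not increase $P$. Any other iteration decreases $P$ by exactly $\Delta_t$. By convexity, for every $\alpha\in\mathcal A$,

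$$P(\alpha^{(0)})-P(\alpha)\le\sum_i\min(a_i,2B)\big(\alpha_i^{(0)}-\alpha_i\big)\le2pB=2D^2 .$$

So at most $2D^2/\delta(x)=4x^2$ of the other iterations precede $T(x)$. ∎

**Theorem 1.** *Let $\varepsilon>0$ and $K=D^2/\varepsilon$. From any $\alpha^{(0)}\in\mathcal A$ with $s$ non-zero entries, Algorithm 1 reaches a vector with $Q(\alpha)-Q(\alpha^*)\le G(\alpha)\le\varepsilon$ within*

$$t_{max}=360000\,K+s\big(87+8\log_2(1+K)\big)$$

*iterations.*

*Proof.* Let $X=\max\{300K,\sqrt{2sK}\}$. By (5) and Lemma 3,

$$G(\alpha^{(T(X))})\le D^2\Big(\frac s{X^2}+\frac{150}X\Big)\le\varepsilon .$$

It remains to bound $T(X)$. Let $j\ge0$ be the least integer with $2^{-j}X\le\sqrt s$. Since $X/\sqrt s\le300(1+K)$, we have $j\le10+\log_2(1+K)$. Lemma 4 gives $T(2^{-j}X)\le5s$. By Lemma 3,

$$T(X)\le5s+\sum_{i=1}^j\big(8s+1200\cdot2^{-i}X\big)\le5s+8sj+1200X .$$

Finally, $X\le300K+s/600$ by the inequality of arithmetic and geometric means. ∎

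For the MNP started at a vertex, a direct use of Lemma 2 gives a much smaller constant.

**Theorem 2.** *Let $p=1$ and let $\alpha^{(0)}$ be a vertex of $\mathcal A$. Then for all $t\ge1$,*

$$Q(\alpha^{(t)})-Q(\alpha^*)\le\frac{104\,D^2}{t}.$$

*Proof.* Inequality (3) with $\lambda=1$ gives $h_0\le G(\alpha^{(0)})\le\Delta_0+D^2/2$. Thus $h_1\le D^2/2$, which proves the claim for $t\le208$.

Summing Lemma 2 over consecutive terms of $(2/3)^jx$, $j\ge0$, gives

$$U(x)\le1+\tfrac59T(x)+\tfrac{19}3x .$$

Suppose the claim holds for some $t\ge208$ and fails for $t+1$. Then $G(\alpha^{(t)})>0$, so $\Delta_t>0$ by (3). Also $\Delta_t<104D^2/(t(t+1))$. Choose $x$ with $\delta(x)=\Delta_t$. Then $T(x)\le t$, and (5) gives

$$h_{t+1}\le h_{T(x)}-\Delta_t\le\tfrac59t\Delta_t+\tfrac{19}3D\sqrt{\Delta_t/2}\le\tfrac59t\Delta_t+4.5\,D\sqrt{\Delta_t}.$$

Consequently

$$\frac{(t+1)h_{t+1}}{D^2}\le\tfrac59\cdot104+4.5\sqrt{104(1+1/t)}<104,$$

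a contradiction. ∎

## 4 Lower Bounds

In this section $p=1$. Multiplying $Q$ by a positive number changes $D^2$ and all errors by the same factor and does not change the run. So only the ratio $K=D^2/\varepsilon$ matters.

A task can also be padded with unused variables. View $H$ as the Gram matrix of a set of points, and add points obtained by moving their centroid slightly in new orthogonal directions. Give them coefficients $c_i$ so large that they are never receivers. This preserves positive definiteness, $D$ and the run, and it does not decrease the errors.

### 4.1 Two Simple Tasks

*A task which needs $s/2$ iterations.* Let $H$ be the identity, $c_m=0$, and $c_i=C$ for $i<m$. Start from the uniform vector on the first $\min(s,m-1)\ge s/2$ variables. Until each of them has been a donor, the error is at least $C/s-1/2$. This exceeds $\varepsilon$ for large $C$.

*A task which needs $K/1024$ iterations, for $K\ge2048$.* This is the familiar zigzag in a thin triangle. Let $\varphi=\sqrt{32/K}\le1/8$ and

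$$x_1=(-1,-\varphi),\qquad x_2=(1,-\varphi),\qquad x_3=(0,\varphi).$$

Put $H_{ij}=\langle x_i,x_j\rangle+1$ and $c=0$, and start at $e_3$. Then $H$ is positive definite and $D^2=4$. The triangle contains the origin, so the error is $\frac12\|\xi\|^2$, where $\xi=\sum_i\alpha_ix_i$.

The cone $|\xi_1|\le2\varphi\xi_2$ has opening angle at most $4\varphi$. It contains $x_3$ and a normal of each side of the triangle. An iteration moves $\xi$ towards its projection on one of these normals, and not beyond it. Hence $\xi$ stays in the cone, and the error is multiplied by at least $\cos^24\varphi\ge1-16\varphi^2$. For $t\le1/(32\varphi^2)=K/1024$ we get $h_t\ge\varphi^2/4=2\varepsilon$.

### 4.2 A Task with Many Rounds

To obtain the logarithmic factor, we make the algorithm move a fixed fraction of many equal weights in each of about $L$ rounds. The same variables serve in many rounds, so that $m$ need not exceed $s$.

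**Motion of the weight between levels.** Put

$$\rho=10^{-4},\qquad \kappa=\frac{3-2\rho}{1/2-\rho}\in(6,7),\qquad b=\rho^{-7}.$$

For $L\ge30$, let $M$ be the symmetric matrix indexed by the *levels* $0,\dots,L-1$ with $M_{l,l+i}=\rho^l\nu_i$ for $i\ge0$, where

$$\nu_0=1,\quad\nu_1=2\rho,\quad\nu_3=-\kappa\rho^3,\quad\nu_5=2\kappa\rho^3,$$

and all other $\nu_i$ vanish. Scaling row and column $l$ by $\rho^{-l/2}$ gives a unit diagonal and absolute off-diagonal row sums at most $2(16\rho^{1/2}+7\rho^{3/2})<1$. So $M$ is positive definite. Also $\sum_{l,l'}|M_{ll'}|<2$.

For $z\in[0,1]$ let

$$\omega_0=1-z,\quad\omega_1=\omega_2=1,\quad\omega_3=\min(1,\tfrac12+z),\quad\omega_4=\max(0,z-\tfrac12).$$

These numbers sum to $7/2$. For $5\le k\le L-10$, let $\mu(k,z)\in\mathbb R^L$ have the entries $\omega_0,\dots,\omega_4$ at levels $k,\dots,k+4$ and zeros elsewhere. Write $[M\mu(k,z)]_{k+a}=\rho^k\gamma_a$. Then $\gamma_a=0$ unless $-5\le a\le9$, and

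$$\begin{aligned}
\gamma_{-5}&=2\kappa\rho^{-2}\omega_0, & \gamma_0&=\omega_0+2\rho-\kappa\rho^3\omega_3,\\
\gamma_{-4}&=2\kappa\rho^{-1}, & \gamma_1&=2\rho\omega_0+\rho+2\rho^2-\kappa\rho^4\omega_4,\\
\gamma_{-3}&=\kappa(2-\omega_0), & \gamma_2&=3\rho^2+2\rho^3\omega_3,\\
\gamma_{-2}&=\kappa\rho(2\omega_3-1), & \gamma_3&=\rho^3(2-\kappa\omega_0+\omega_3+2\rho\omega_4),\\
\gamma_{-1}&=2\omega_0+\kappa\rho^2(2\omega_4-1),\quad & \gamma_4&=\rho^4(2\omega_3+\omega_4-\kappa).
\end{aligned}$$

The left column is non-negative, since $\omega_3\ge\frac12$ and $\omega_0+\omega_4\ge\frac12$. For $a\ge5$ we have $-7\rho^5\le\gamma_a\le1$, because the only negative term comes from $\nu_3$. We shall use three consequences.

- **(F1)** $\gamma_4\le-3\rho^4$, while $\gamma_a\ge-\rho^4$ for $a\notin\{3,4\}$. For all $a$, $\gamma_a\le14\rho^{-2}$, and so $-\gamma_a/(b-1)\ge-\rho^4$.
- **(F2)** $\gamma_3<\gamma_4$ exactly when $z<\frac12$. Indeed, $\rho^{-3}(\gamma_3-\gamma_4)=2+\rho\kappa-\kappa\omega_0+(1-2\rho)\omega_3+\rho\omega_4$ increases strictly with $z$, and it vanishes at $z=\frac12$ by the choice of $\kappa$.
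- **(F3)** $\gamma_0\ge\gamma_a+\rho/2$ for $a=1,\dots,4$.

**The variables and the objective.** Let $N$ be even, and put

$$n=b^L,\qquad w=n/b,\qquad s'=\tfrac72Nw,\qquad\eta=100n^2 .$$

There are $15N$ *groups* of $n$ variables, $N$ groups for each residue $r$ modulo 15. The variables of a group are labelled by the words $\sigma=(\sigma_0,\dots,\sigma_{L-1})\in\{1,\dots,b\}^L$. To a variable $i$ with residue $r$ and word $\sigma$ assign $f_i\in\mathbb R^L$ by

$$[f_i]_l=\begin{cases}1&\text{if } l\equiv r \pmod{15}\text{ and }\sigma_l=1,\\-1/(b-1)&\text{if } l\equiv r\pmod{15}\text{ and }\sigma_l\ne1,\\0&\text{otherwise.}\end{cases}$$

A *cell of level $l$* consists of the $w$ variables with $\sigma_l=1$ in one group of residue $l$. Every other letter is uniformly distributed over the cell. Hence the vectors $f_i$ of the cell sum to $we_l$.

Let $\mu(\alpha)=\frac72\sum_i\alpha_if_i$ and

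$$Q(\alpha)=\frac17\langle\mu(\alpha),M\mu(\alpha)\rangle+\frac\eta2\Big(\|\alpha\|^2-\frac1{2n}\sum_{\text{groups }\Gamma}\Big(\sum_{i\in\Gamma}\alpha_i\Big)^2\Big).\tag{7}$$

The first term is positive semidefinite, and its Hessian entries are at most 7 in absolute value. The second term is positive definite. It follows that $D^2\le2\eta+28\le3\eta$, and that

$$0\le d_{ij}^2-(2\eta-\eta/n)\le28\qquad\text{for }i,j\text{ in different groups.}\tag{8}$$

All our iterates will have entries $0$ (*empty*) or $1/s'$ (*occupied*). At such a vector,

$$\nabla_iQ(\alpha)=\langle f_i,M\mu(\alpha)\rangle+\frac\eta{s'}\Big(\chi_i-\frac{o_i}{2n}\Big).\tag{9}$$

Here $\chi_i\in\{0,1\}$ indicates whether $i$ is occupied, and $o_i$ counts the occupied variables in its group.

Let $z$ be a multiple of $1/N$. We say that $\alpha$ is *in state $(k,z)$* if its occupied variables form exactly $N\omega_a$ cells of level $k+a$, for $a=0,\dots,4$. Such a vector is feasible, and $\mu(\alpha)=\mu(k,z)$.

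**Lemma 5.** *Assume $s'\ge10\eta\rho^{-L}$ and $5\le k\le L-10$. From a state $(k,z)$ with $z<1$, the next $w$ iterations lead to a state $(k,z+1/N)$, however ties are broken. Each of them improves $Q$ by at least $\rho^{k+1}/(4s')$.*

*Proof.* The *offset* of a variable is the unique $a\in\{-5,\dots,9\}$ for which $k+a$ is congruent to its residue. Call the variable *marked* if $\sigma_{k+a}=1$. In state $(k,z)$, the first term of (9) equals $\rho^k\gamma_a$ for a marked variable and $-\rho^k\gamma_a/(b-1)$ for an unmarked one. We call this its *nominal value*. Let $a^*=3$ if $z<\frac12$, and $a^*=4$ otherwise.

We show that the iterations transfer whole weights $1/s'$ from one cell of level $k$ to distinct variables of one initially empty cell of level $k+a^*$. Assume that $j$ such transfers have been made, where $0\le j<w$. The first term of (9) then differs from its nominal value by at most $14j/s'\le14n/s'$. The whole gradient entry differs from it by at most $2\eta/s'\le\rho^L/5$. Moreover $D^2/s'\le\rho^L\le\rho^{k+10}$.

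*The receiver.* By (F1), the receiver is marked and has offset 3 or 4. For such a variable, the second term of (9) is

- positive if the variable is occupied,
- zero if its group is empty,
- equal to $-50nj/s'$ if it is an empty member of the cell being filled.

There are no other cases.

For $j=0$ the first term equals the nominal value. If $z<\frac12$, an empty cell of level $k+3$ exists. If $z\ge\frac12$, all cells of level $k+3$ are occupied and an empty cell of level $k+4$ exists. In both cases, (F2) shows that the receiver lies in an empty cell of level $k+a^*$.

For $j\ge1$, the empty members of the cell being filled have the smallest nominal value. They also have an advantage of at least $50n/s'$ in the second term. The deviations of the first term account for at most $28n/s'$, so one of these members is the receiver $u$.

*The donor.* Occupied variables are marked and have offsets $0,\dots,4$. By (F3), the gradient entry of an occupied $v$ of offset 0 exceeds that of every marked variable of offset $1,\dots,4$, including $u$, by at least $\rho^{k+1}/3$. This is larger than $D^2/s'$. The line search therefore empties $v$, with improvement

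$$\frac1{s'}\Big(g_v-\frac{d_{uv}^2}{2s'}\Big)\ge\frac{\rho^{k+1}}{4s'}.\tag{10}$$

An occupied $i$ of another offset yields at most $g_i/s'$, which is smaller than the left side of (10). So the donor has offset 0.

For $j=0$ any such donor is acceptable. For $j\ge1$, the remaining members of the cell being emptied have a second term in (9) larger by at least $50n/s'$ than that of the other candidates. In the bracket of (10), the first term of (9) accounts for a difference of at most $28n/s'$. By (8), the distances account for at most $14/s'$. Since $50n>28n+14$, the donor lies in the cell being emptied. This completes the induction. ∎

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $m\ge3$, $1\le s\le m$, $D>0$, $\varepsilon>0$ and $K=D^2/\varepsilon$. There exist a generalized MNP with $m$ variables and diameter $D$, and a starting vector with at most $s$ non-zero entries, on which every run of Algorithm 1 needs at least*

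$$c_0\big(K+s\log(2+K)\big)$$

*iterations to reach $Q(\alpha)-Q(\alpha^*)\le\varepsilon$.*

*Proof.* Section 4.1 gives the lower bounds $\Omega(s)$ and $\Omega(K)$; for $K<2048$ the second follows from the first. Put $R=\min(K,s)$. Since

$$s\ln(2+K)\le s\ln(2+R)+K,$$

it suffices to prove the lower bound $\Omega(s\log(2+R))$ and take the hardest of the three tasks. For $R<b^{90}$ this bound again follows from $\Omega(s)$.

Otherwise let $L\ge30$ be the largest integer with $b^{3L}\le R$. Let $N$ be the largest even integer with $15Nn\le s$. Since $s\ge n^3$, we have $15Nn\ge s/2$. Hence $Nw\ge s/(30b)$ and

$$s'\ge\frac{b^{3L}}{10b}\ge1000\,b^{2L}\rho^{-L}=10\eta\rho^{-L}.$$

The task (7) has at most $s\le m$ variables, and Lemma 5 applies to it.

Start in a state $(5,0)$. A state $(k,1)$ is a state $(k+1,0)$, so the algorithm performs the rounds $k=5,\dots,L-10$, each of $Nw=2s'/7$ iterations. The last round decreases $Q$ by at least $\rho^{L-9}/14>\rho^L$. At its beginning, therefore,

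$$\frac{h_t}{D^2}>\frac{\rho^L}{300\,b^{2L}}\ge b^{-3L}\ge\frac1K .$$

At that time $t=(L-15)Nw\ge Ls/(60b)$, which is $\Omega(s\log(2+R))$. Scaling and padding finish the proof. ∎

Adding a second block with a single variable gives the same lower bound for the generalized NPP with $m\ge4$ and $2\le s\le m$, with a smaller $c_0$.

## 5 Conclusions

For the generalized MNP with $m\ge3$ variables, the solver of Franc and Hlaváč needs $\Theta(K+s\log(2+K))$ iterations in the worst case, where $K=D^2/\varepsilon$ and the start has at most $s$ non-zero entries. The same upper bound holds for the generalized NPP and for smooth convex objectives. From a vertex, the solver has the same worst-case order as Gilbert's method while changing only two variables per iteration.

We did not optimize the constants. The leading constant of Theorem 1 is large and the constant of Theorem 3 is extremely small, so these theorems settle orders of growth rather than practical iteration counts. We leave open whether the solver also has a linear rate free of $m$, as the method of [4] does.
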